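# A Poisson Law for the Failure Probability of Random Linear Network Coding at Moderate Rate and Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known bounds for random linear network coding do not say how often a given large network fails when the field is only just large enough. We determine this probability for single source acyclic multicast networks with otherwise arbitrary topology, under two growth conditions. Let $q$ be the field size, $w$ the rate, $l$ the number of sink nodes and $L$ the length of a longest path. If $q\to\infty$, $w=o(\log q/\log\log q)$ and $w^3lL^2=o(q^2)$, then the failure probability is $1-e^{-\kappa/q}+o(1)$. Here $\kappa$ is the number of distinct bottlenecks of the network, a field-independent integer that can be computed with $l$ maximum flow computations. When $\kappa/q$ converges to a finite limit, the number of singular bottlenecks is asymptotically Poisson. Both conditions are close to necessary. At fixed rate the second cannot be weakened to $lL^2=O(q^2)$, and in characteristic two the formula is false at rate $\log_2q+2$.

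## I. Introduction

Ahlswede *et al.* [1] discovered that coding at intermediate nodes lets a source multicast at the smallest minimum cut capacity of its sinks. Li *et al.* [2] attained this rate with linear codes, and Koetter and Médard [3] expressed decodability through determinants. Ho *et al.* [4] proposed drawing the coefficients at random and bounded the probability of failure. Balli *et al.* [5] and Guang and Fu [6] refined the bounds by counting internal nodes, while Geil *et al.* [7] used the leading monomial of the product of the determinants.

These upper bounds do not determine the failure probability of a given network. Those of [4]–[6] charge every sink separately and in general need a field larger than the number of sinks. The asymptotic tightness shown in [5], [6] concerns a fixed worst case network over a growing field, where failure becomes rare. To choose the field for a large network, one needs the range in which the failure probability passes from $0$ to $1$.

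The closest results in that range concern a single random matrix. Appuswamy *et al.* [8] proved that a random $[n,k]$ code is MDS with probability tending to $e^{-\lambda}$ when $\binom nk/q\to\lambda$ and $k/n\to0$, and Qiu [9] removed the last restriction. This corresponds to a combination network, in which the relevant coding vectors are independent. In a general network each vector is drawn from a space spanned by earlier ones, and different determinants may share nearly all their variables.

In this paper we prove a Poisson law for every topology, provided that the rate is $o(\log q/\log\log q)$ and an explicit error term involving the depth and the number of sinks is small. Our bottlenecks come from the description of minimum cuts by Picard and Queyranne [10]. Their irreducibility is a network form of Frobenius' theorem on fully indecomposable matrices (see [11]). As in [9], we count minimal linear dependences. The main step is a concentration inequality for dependent coding vectors, whose inductive form is modeled on Kim and Vu [12].

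A network is a finite acyclic directed graph $G=(V,E)$, with parallel channels allowed, a source node $s$ and a set $T$ of $l$ sink nodes. We may assume that every node and channel lies on a path from $s$ to a sink. The *depth* $L$ is the largest number of channels on a path. The base field $\mathcal F$ has $q$ elements, and the rate $w$ is at most the minimum cut capacity $C_t$ for every $t\in T$. The set $In(s)$ consists of $w$ imaginary channels, not belonging to $E$, whose kernels are the standard basis of $\mathcal F^w$. The global encoding kernel of $e\in E$ is
$$f_e=\sum_{d\in In(tail(e))}k_{d,e}f_d ,$$
where the local encoding coefficients $k_{d,e}$ are independent and uniform in $\mathcal F$. For a set $X$ of channels write $f_X=(f_e:e\in X)$, and put $F_t=f_{In(t)}$.

Order $E$ so that the channels leaving $s$ come first, and so that $d<e$ whenever $head(d)=tail(e)$. The *past* of $e$ consists of the coefficients $k_{\cdot,c}$ with $c<e$. It determines the space
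$$W_e=\langle f_d:d\in In(tail(e))\rangle ,$$
and given the past, $f_e$ is uniform in $W_e$. Bold letters denote the same objects with the coefficients regarded as indeterminates, spans being taken over the field of rational functions. Every minor of a matrix $\mathbf f_X$ has degree at most $h\triangleq wL$.

**Definition 1.** The *failure probability* for $G$ is $P_e\triangleq\Pr(\mathrm{Rank}(F_t)<w\text{ for some }t\in T)$.

## II. Failure Probability for Networks

Regard the imaginary channels as leaving an extra node $s_0$. For a sink $t$, choose $w$ channel disjoint paths from $s_0$ to $t$. Reversing the channels of these paths gives the *residual graph* of $t$.

**Definition 2.** A *bottleneck* of $t$ is a triple $(U,I,J)$. Here $U$ is a strongly connected component of the residual graph that meets the paths and contains neither $s_0$ nor $t$, and $I$ and $J$ are the sets of path channels entering and leaving $U$ in $G$. Let $\kappa$ be the number of distinct bottlenecks of all the sinks.

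Clearly $|I|=|J|$. For $d\in I$ and $e\in J$, let $M(d,e)$ be the sum, over the paths from $d$ to $e$ whose intermediate nodes lie in $U$, of the product of the local coefficients along the path. The *polynomial* of the bottleneck is $D=\det M$. The bottleneck is *singular* if $D$ vanishes at the random coefficients.

Lemma 2 below shows that the bottlenecks do not depend on the chosen paths. Thus $\kappa$ is found in polynomial time, from one flow and one decomposition into components for each sink. A sink with $C_t>w$ has no bottleneck, since an augmenting path puts $s$, $t$ and all the path nodes between them in one component.

For example, each sink of the butterfly network has five bottlenecks, one at the source and one at each internal node. Only the one at the source is shared, so $\kappa=9$. Indeed, $1-P_e=(1-q^{-1})^9(1-q^{-2})$ for this network.

All limits below are taken as $q\to\infty$. The network and the rate may vary arbitrarily with $q$, so the estimates are uniform over networks.

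**Theorem 1.** *Suppose that $w=o(\ln q/\ln\ln q)$. Then*
$$\left|P_e-\left(1-e^{-\kappa/q}\right)\right|\le\frac{8w^3lL^2}{q^2}+o\left(\min\left\{1,\frac\kappa q\right\}\right).$$
*If moreover $w^3lL^2=o(q^2)$ and $\kappa/q\to\lambda<\infty$, then the number of singular bottlenecks converges in distribution to the Poisson law with mean $\lambda$.*

The proof rests on two lemmas, proved in Sections III and IV.

**Lemma 2.** *The polynomial of a bottleneck is irreducible, and distinct bottlenecks have nonproportional polynomials. The greatest common divisor of the $w\times w$ minors of $\mathbf F_t$ is the product of the polynomials of the bottlenecks of $t$. The probability that $t$ fails while none of these is singular is at most $h^2/q^2$.*

Let $\mathcal D$ be the set of the $\kappa$ polynomials. Let $\mathcal D_p$ consist of those $D$ for which $p$ is the last channel such that $D$ involves a coefficient $k_{\cdot,p}$. By Lemma 2, and because the bottlenecks of one sink have disjoint node sets,
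$$\deg D\le h,\qquad \sum_{D\in\mathcal D}\deg D\le lh,\qquad|\mathcal D_p|\le l. \tag{1}$$

**Lemma 3.** *Suppose that $w=o(\ln q/\ln\ln q)$. For each $D\in\mathcal D_p$ there is an event $\Gamma_D\subseteq\{D=0\}$, determined by the coefficients of the channels up to $p$, such that*
$$\Pr(\{D=0\}\setminus\Gamma_D)\le 3wh\deg D/q^2 \tag{2}$$
*and the following holds. Let $\mathcal E\subseteq\mathcal D_p$ with $\mu=|\mathcal E|/q$ bounded, let $N$ count the $D\in\mathcal E$ for which $\Gamma_D$ occurs, and for $z\in[0,1]$ put*
$$\Delta=\mathbb E\left|\mathbb E[z^N\mid\text{past of }p]-e^{-(1-z)\mu}\right|.$$

*(a) For large $q$, $\ \Delta\le3\mu^2+2\mu q^{-1/6}+4whq^{-2}\sum_{D\in\mathcal E}\deg D$.*

*(b) If $h=O(\sqrt q)$, then $\Delta\to0$.*

*Proof of Theorem 1.* Put $\rho=w^3lL^2/q^2=wlh^2/q^2$. We may assume that $\rho\le1$ and, by passing to subsequences, that $\kappa/q$ converges in $[0,\infty]$.

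First let $\kappa/q$ be bounded, and let $Y$ be the number of singular bottlenecks. By Lemma 2,
$$0\le P_e-\Pr(Y>0)\le\rho. \tag{3}$$
Let $N_p,\mu_p,\Delta_p$ be the quantities of Lemma 3 for $\mathcal E=\mathcal D_p$. By (1) and (2), $Y=\sum_pN_p$ except with probability at most $3\rho$. Conditioning on the past of each channel in turn, starting with the last, gives
$$\left|\mathbb Ez^Y-e^{-(1-z)\kappa/q}\right|\le3\rho+\sum_p\Delta_p .$$
For any $\eta>0$, part (a) gives
$$\sum_{p:\,\mu_p\le\eta}\Delta_p\le(3\eta+2q^{-1/6})\frac\kappa q+4\rho .$$
If $\kappa/q\to0$, take $\eta=\kappa/q$, which covers every channel. Otherwise fix $\eta$. Only boundedly many channels have $\mu_p>\eta$. If there is one, then $l>\eta q$ by (1), so $\rho\le1$ implies $h^2\le q/\eta$. Hence these channels contribute $o(1)$ by part (b). Letting $\eta\to0$, we obtain in both cases
$$\left|\mathbb Ez^Y-e^{-(1-z)\kappa/q}\right|\le7\rho+o(\kappa/q). \tag{4}$$
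The case $z=0$ and (3) give the required inequality. When $\rho\to0$, (4) also gives convergence of the generating functions, and hence the Poisson limit.

If $\kappa/q\to\infty$, apply the argument for (4) to a subset of $\mathcal D$ of size $mq$, where $m$ is a fixed integer. It gives $1-P_e\le e^{-m}+7\rho+o(1)$. Now let $m\to\infty$. ∎

**Remark 4.** Under the two growth conditions, Theorem 1 determines the field size that a network needs. For $0<\varepsilon<1$, we have $P_e\to\varepsilon$ if and only if $q\sim\kappa/\ln\frac1{1-\varepsilon}$. The characteristic of the field plays no role.

With only the coarser topological information used in [6], we obtain the following worst case.

**Corollary 5.** *Suppose that $w=o(\ln q/\ln\ln q)$ and $w^3lL^2=o(q^2)$. Choose $w$ channel disjoint paths from $s$ to each sink, and suppose that the numbers of their internal nodes, summed over the sinks, total at most $n$. Then*
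$$P_e\le1-e^{-(n+l)/q}+o(1).$$

*Proof.* The bottlenecks of a sink are disjoint, and each contains $s$ or an internal node of its paths. So $\kappa\le n+l$. ∎

**Remark 6.** Fix $w$ and an integer $b\ge1$, and let $n=bl$ and $l/q\to\theta\in(0,1)$. Give each sink its own plait network [6], that is, a chain through $b$ internal nodes with $w$ parallel channels on each hop. Then $\kappa=n+l$, so the limit $1-e^{-\theta(b+1)}$ of Corollary 5 is attained. The bound of [6, Theorem 5] tends to the strictly larger value $1-e^{-\theta}(1-\theta)^b$. Guang and Fu guessed that their bound is not tight [6, Remark 7]. This confirms the guess for networks of fixed rate and depth $o(\sqrt q)$. Deeper networks are not covered.

## III. Failure Probability at a Sink Node

We use the following standard estimates.

**Lemma 7.** *At a uniform random point of $\mathcal F^n$:*

1. *a nonzero polynomial of degree $a$ vanishes with probability at most $a/q$;*
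2. *two coprime polynomials of degrees $a,b$ both vanish with probability at most $ab/q^2$;*
3. *polynomials of degree at most $a$ with no common factor all vanish with probability at most $a^2/q^2$.*

*Proof.* An affine variety over $\overline{\mathcal F}$ of dimension $r$ and degree $\delta$ has at most $\delta q^r$ points in $\mathcal F^n$ [13]. With Bézout's inequality this gives 1 and 2. For 3, apply the same bound to one nonzero member and a linear combination of the members, over $\overline{\mathcal F}$, that is coprime to it. ∎

*Proof of Lemma 2.* Fix a bottleneck $(U,I,J)$. A *routing* is a system of $|I|$ channel disjoint paths from $I$ to $J$ with all intermediate nodes in $U$. By Lindström's lemma [14], $D$ is a signed sum of distinct multilinear monomials, one for each routing.

The chosen paths give a routing whose residual graph on $U$ is strongly connected. Augmenting along a simple directed cycle of this graph gives another set of channels that is balanced at every node. As $G$ is acyclic, any pairing of its incoming and outgoing channels at the nodes is a routing. Reversing a cycle preserves strong connectivity. Since every arc lies on a cycle, each channel inside $U$ is used by some routing and avoided by another.

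Let $d$ enter and $e$ leave a node $v\in U$, each being inside $U$ or in $I\cup J$. Take a routing that uses $d$. If it avoids $e$, augment along a simple cycle through $e$. This cycle leaves $v$ only once, so it does not cancel $d$. We may then pair $d$ with $e$. Hence the variables of $D$ are exactly these $k_{d,e}$. They determine $(U,I,J)$, so distinct bottlenecks have nonproportional polynomials.

Suppose that $D=D_1D_2$. The factors have disjoint sets of variables, so the product of any monomial of $D_1$ and any monomial of $D_2$ occurs in $D$. Two variables $k_{d,e}$ with the same $d$, or the same $e$, never occur in one monomial. Therefore all the variables at a node belong to the same factor. Suppose that the two ends of a channel $c$ inside $U$ belonged to different factors. Combining a routing that uses $c$ with one that avoids it would give a monomial containing some $k_{\cdot,c}$ but no $k_{c,\cdot}$, which is impossible. As $U$ is connected, $D$ is irreducible.

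Now fix $t$. In its residual graph no arc leaves $s_0$, and every node is reachable from $t$. So the components can be listed as $U_0=\{s_0\},U_1,\dots,U_n\ni t$, with all residual arcs between components pointing backward. In $G$, the path channels between components then point forward and the other channels between components point backward. Thus, for $j<n$, the set $X_j$ of channels leaving $U_0\cup\dots\cup U_j$ consists of one channel from each path.

Attach $w$ new outgoing channels to $t$, with a matrix $R$ of new indeterminate coefficients. Extend the paths through them, and call this set of channels $X_n$. Define $I_j,J_j,M_j$ for each $U_j$ with $1\le j\le n$ as before. Then $X_j=(X_{j-1}\setminus I_j)\cup J_j$.

For $e\in J_j$, split each path from $s_0$ to $e$ at its last channel $d\ne e$ in $X_{j-1}\cup X_j$. If $d\in I_j$, the rest of the path stays in $U_j$ until $e$. Otherwise $d\in X_j$ and $d$ precedes $e$. Hence
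$$\mathbf f_e-\sum_{d\in I_j}M_j(d,e)\mathbf f_d$$
is a combination of the kernels of earlier channels of $X_j$. Unitriangular column operations give $\det\mathbf f_{X_j}=\pm\det M_j\det\mathbf f_{X_{j-1}}$, where an empty determinant is $1$. Therefore
$$\det(\mathbf F_tR)=\pm\prod_{j=1}^n\det M_j .$$
Regard both sides as polynomials in the entries of $R$. By the Cauchy–Binet formula, the coefficients on the left are, up to sign, the $w\times w$ minors of $\mathbf F_t$. On the right only $\det M_n$ involves $R$. It is irreducible by the argument above, so its coefficients have no common factor. This identifies the greatest common divisor. Dividing the minors by it and applying part 3 of Lemma 7 proves the last assertion. ∎

## IV. Failure Probability at a Channel

This section proves Lemma 3. Fix the channel $p$. A polynomial in $\mathcal D_p$ may involve arbitrarily many coefficients, so we first describe it by fewer than $w$ kernels.

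**Lemma 8.** *For each $D\in\mathcal D_p$ there are a set $B=B_D\subseteq E$ of fewer than $w$ channels preceding $p$, and a nonzero polynomial $Q_D$ in the past of $p$ of degree at most $2wh$, with the following properties. The conditions*

- *(R1) $\dim\langle f_B\rangle=|B|$ and $\dim(W_p+\langle f_B\rangle)=|B|+1$,*
- *(R2) $\dim(W_p+\langle f_{B\setminus c}\rangle)=|B|+1$ for all $c\in B$,*
- *(R3) $W_c\not\subseteq\langle f_B\rangle$ for all $c\in B$*

*hold for indeterminate coefficients, and also whenever $Q_D\ne0$. If $Q_D\neq0$, then $D=0$ if and only if $f_p$ lies in the hyperplane $H_D=W_p\cap\langle f_B\rangle$ of $W_p$. The sets $B_D$, $D\in\mathcal D_p$, are distinct.*

*Proof.* Among the $w$-sets $X\subseteq E$ for which $\det\mathbf f_X$ is a nonzero multiple of $D$, choose one whose last channel $e$ is as early as possible. Then $D$ involves $k_{\cdot,e}$. Indeed, if $e$ leaves $s$, then so does every channel of $X$, and $\det\mathbf f_X$ is the irreducible generic determinant. In the other case, expand $\det\mathbf f_X$ as a linear form in $k_{\cdot,e}$. If $D$ were free of these variables it would divide every coefficient, and we could replace $e$ by an incoming channel of $tail(e)$.

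Thus $e=p$, and $D$ is a linear form in $k_{\cdot,p}$ over the field $\mathbb K$ of rational functions of the past. Its kernel is the inverse image of the hyperplane $\mathbf H=\mathbf W_p\cap\langle\mathbf f_{X\setminus p}\rangle$ of $\mathbf W_p$.

Among the sets $B\subseteq E$ of channels preceding $p$ with $\mathbf W_p\cap\langle\mathbf f_B\rangle=\mathbf H$, choose one of least size. Subject to that, minimize the sum of the positions of its channels. Minimality of the size gives $|B|<w$ and (R1). If (R2) failed for $c$, then $\mathbf f_c\notin\mathbf W_p+\langle\mathbf f_{B\setminus c}\rangle$, and $c$ could be deleted. If (R3) failed for $c$, then $tail(c)\ne s$, and $c$ could be replaced by an incoming channel of $tail(c)$ without changing the span. The set $B$ determines $\mathbf H$, and hence determines the irreducible polynomial $D$ up to a scalar.

Ranks cannot increase under specialization. The lower bounds on ranks in (R1)–(R3) are witnessed by $2|B|+1$ nonzero minors, the one for (R1) being a maximal minor of $(\mathbf f_B,\mathbf f_d)$ for some $d\in In(tail(p))$. Let $Q_D$ be their product.

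In the witness for (R1), replace $\mathbf f_d$ by $\mathbf f_p$. The result $\Theta$ is a linear form in $k_{\cdot,p}$ that vanishes on the kernel of $D$. By Gauss' lemma, $\Theta$ is the product of $D$ and a polynomial in the past. When $Q_D\ne0$, the form $\Theta$ stays nonzero and vanishes exactly when $f_p\in H_D$. So the same is true of $D$. ∎

Call $D$ *regular* if $Q_D\ne0$ at the random coefficients. Since $D$ and $Q_D$ are coprime, Lemma 7 gives
$$\Pr(Q_D=0)\le\frac{2wh}q,\qquad\Pr(D=Q_D=0)\le\frac{2wh\deg D}{q^2}. \tag{5}$$

Call $c\in B_D$ *stray* for $D$ if $\mathbf W_c\not\subseteq\mathbf W_p+\langle\mathbf f_{B_D}\rangle$. This property is not random.

**Lemma 9.** *Let $A$ be a set of fewer than $w$ channels. There are at most $2w^2$ channels $e$ such that, for some $D\in\mathcal D_p$ with $A\subset B_D$, the channel $e$ is the last one of $B_D\setminus A$ and is stray for $D$.*

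*Proof.* Let $e_1<\dots<e_n$ be such channels, with corresponding sets $B_1,\dots,B_n$. Keep the network fixed and run the random code over an extension field of size $q'\to\infty$. With probability tending to $1$, every set of kernels has its generic rank. By (R2), the space $\Omega_i=W_p+\langle f_{B_i\setminus e_i}\rangle$ then contains $f_{e_i}$ and does not contain $W_{e_i}$, for every $i$.

In the definition of $\Omega_i$, replace $W_p$ and $f_A$ by prescribed constant values. Then $\Omega_i$ is determined by the past of $e_i$, so these $n$ events hold together with probability at most $(q')^{-n}$. There are at most $(q')^{2w^2}$ prescriptions. Hence $1-o(1)\le(q')^{2w^2-n}$, and $n\le 2w^2$. ∎

The next lemma extends this device of prescribing the later data and taking a union bound over the prescriptions.

The *state* of a channel $c$ is the pair $(W_c,f_c)$. It has at most $q^{2w^2}$ possible values. For a function of the states of several channels, let $\mathbb E_c$ denote its average over $f_c\in W_c$, with $W_c$ and all the other states held fixed.

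Let $\mathcal E\subseteq\mathcal D_p$ with $|\mathcal E|\le q\ln q$, and let $\nu$ be a fixed probability measure on $\mathcal F^w$. For $D\in\mathcal E$, let $\xi_D(y)\in[0,2]$ be a function of $y\in\mathcal F^w$ and of the states of the channels in $B_D$. Assume that, for all values of the states, all $y$ and all $c\in B_D$,
$$\mathbb E_c\,\xi_D(y)\le\frac\alpha q,\qquad\int\xi_D\,d\nu\le\zeta, \tag{6}$$
where $1\le\alpha\le2$ and $\zeta\ge1/q$.

A *core* is a sequence $(A_1,\dots,A_r)$ of sets of channels. A tuple $\tau=(D_1,\dots,D_r)\in\mathcal E^r$ *fits* the core if, for each $i$, we have $A_i\subseteq B_{D_i}$ and the *petal* $B_{D_i}\setminus A_i$ is disjoint from $B_{D_{i'}}$ for all $i'\ne i$. For a nonnegative weight $\omega$ on the tuples that fit a given core, put
$$Z(\omega)=\sum_\tau\omega(\tau)\int\prod_{i=1}^r\xi_{D_i}\,d\nu,\qquad m(\omega)=q^{-r}\sum_\tau\omega(\tau),\qquad\|\omega\|=\max_\tau\omega(\tau).$$

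**Lemma 10.** *Fix $r_0$, and suppose that $r\le r_0$ and $w=o(\ln q/\ln\ln q)$. For large $q$, with probability at least $1-\exp(-\frac13\ln^4q)$,*
$$Z(\omega)\le(\alpha^r+o(1))\,m(\omega)+q^{o(1)}\zeta\|\omega\|.$$
*If also $\mathbb E_c\,\xi_D(y)\ge1/q$ for all states and all $y$ whenever $c$ is not stray for $D$, then with the same probability*
$$Z(\omega)\ge(1-o(1))\,m(\omega)-q^{o(1)}\zeta\|\omega\|.$$
*The terms $o(1)$ depend only on $q$, $w$ and $r_0$.*

*Proof.* Put $\varepsilon=1/\ln q$ and $b=\ln^7q$. We use the following Chernoff bound. Let $X_e\in[0,\Lambda]$ be determined by the channels up to $e$, and let $\bar X=\sum_e\mathbb E[X_e\mid\text{past of }e]$. Then, except with probability at most $2\exp(-\ln^4q)$,
$$\Big|\sum_eX_e-\bar X\Big|\le\varepsilon\bar X+\Lambda\ln^5q. \tag{7}$$
Indeed, $e^{\pm\varepsilon v}\le1+(\pm\varepsilon+\varepsilon^2)v$ on $[0,1]$. So $\exp\big((\pm\varepsilon\sum X_e-(\pm\varepsilon+\varepsilon^2)\bar X)/\Lambda\big)$ has mean at most $1$, and Markov's inequality applies.

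Let $x$ be a prescription of constant states for the channels of the core. Define $Z^x(\omega)$ like $Z(\omega)$, using $x$ on the core and the actual states on the petals. The random code itself is not changed or conditioned.

We prove the following by induction on $j\le r_0w$, for all $r\le r_0$, all cores and all weights. If the petals of each tuple in the support of $\omega$ have total size at most $j$, then, except with probability at most $\delta_j=q^{3j}\exp(-\frac12\ln^4q)$, *every* $x$ satisfies
$$(1-j\varepsilon)m(\omega)-b^{j+1}\zeta\|\omega\|\le Z^x(\omega)\le\alpha^r(1+\varepsilon)^jm(\omega)+b^{j+1}\zeta\|\omega\|. \tag{8}$$
Here and below, lower bounds are asserted only under the additional hypothesis. The lemma follows on taking $j=r_0w$ and letting $x$ be the actual states, because $j\varepsilon\to0$ and $b^{j+1}=q^{o(1)}$.

For $r=0$ we have $Z^x=m$. For $r\ge1$, at most one tuple has all its petals empty, as the sets $B_D$ are distinct. It contributes at most $2^{r_0}\zeta\|\omega\|$ to each of $Z^x$ and $m$. This settles $j=0$.

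Let $j\ge1$ and $\omega\ne0$, and put $u=b^j\zeta\|\omega\|$. Split the weight of the remaining tuples into parts $\omega_{i,e}$, where $e$ is the last channel in the union of the petals and $i$ is the index of the petal containing it. Each part fits the core obtained by adding $e$ to $A_i$, with total petal size at most $j-1$. Let $\mathcal G_{i,e}$ be the event that (8), with $j-1$ in place of $j$, holds for this part and all prescriptions on the enlarged core. All its petal channels precede $e$, so $\mathcal G_{i,e}$ is determined by the past of $e$. On this event the bounds apply to $Z^x(\omega_{i,e})$ whatever the state of $e$ turns out to be. We distinguish three kinds of parts.

*Large parts.* If $m(\omega_{i,e})\ge u/\varepsilon$, the additive error $u$ is at most $\varepsilon m(\omega_{i,e})$. So on $\mathcal G_{i,e}$ this part satisfies (8) for $j$, with no additive error.

*Small stray parts.* If $m(\omega_{i,e})<u/\varepsilon$, then on $\mathcal G_{i,e}$ both $m(\omega_{i,e})$ and $Z^x(\omega_{i,e})$ are at most $\Lambda=2^{r_0+2}u/\varepsilon$. Set aside those small parts for which $e$ is one of the channels given by Lemma 9 for $A_i$. Together they contribute at most $2r_0w^2\Lambda$ to each of $Z^x$ and $m$.

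*Other small parts.* Fix $i$. Delete the $i$th entry from the tuples of these parts, add the weights of tuples that become equal, and divide by $q$. This gives a weight $\omega^{(i)}$ on $(r-1)$-tuples that fit the core without $A_i$, with total petal size at most $j-1$. With sums taken over these parts,
$$m(\omega^{(i)})=\sum_em(\omega_{i,e}),\qquad\|\omega^{(i)}\|\le\|\omega\|\ln q .$$
For a fixed $x$, apply (7) to $X_e=\mathbf 1_{\mathcal G_{i,e}}Z^x(\omega_{i,e})$. In a tuple of $\omega_{i,e}$, the past of $e$ determines all the arguments of the functions $\xi$ except $f_e$, and $f_e$ occurs only in $\xi_{D_i}$. Hence, when all the events $\mathcal G_{i,e}$ hold,
$$Z^x(\omega^{(i)})\le\bar X\le\alpha Z^x(\omega^{(i)}).$$
The lower bound uses the fact that $e$ is not stray for $D_i$. By (7) and the induction hypothesis for $\omega^{(i)}$, the sum of these parts satisfies (8) for $j$ with additive error at most $2u\ln q+\Lambda\ln^5q$.

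The additive errors total $O(u\ln^6q)\le bu$. We have used the induction hypothesis at most $q^2$ times. We have used (7) at most $r_0$ times for each of at most $q^{2r_0w^3}=\exp(o(\ln^4q))$ prescriptions. So the exceptional probability is at most $q^2\delta_{j-1}+\exp(-\frac12\ln^4q)\le\delta_j$. ∎

We now choose the functions $\xi_D$. Fix a subspace $W\subseteq\mathcal F^w$, and let $\nu$ be uniform on $W$. For arbitrary states on $B=B_D$, define a set $S_D$ as follows. It is empty unless $f_B$ is linearly independent and $\langle f_B\rangle$ contains none of the spaces $W$ and $W_c$, $c\in B$. In that case, $S_D$ consists of the $y\in W$ that are combinations of $f_B$ with all coefficients nonzero. Then
$$\nu(S_D)\le\frac1q,\qquad a_{D,c}(y)\triangleq\mathbb E_c\mathbf 1_{S_D}(y)\le\frac1q .$$
For the second inequality, note that $y\in S_D$ forces $\langle f_B\rangle=\langle f_{B\setminus c},y\rangle$. The latter space does not depend on $f_c$, and it must contain $f_c$ without containing $W_c$.

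Thus $\mathbf 1_{S_D}$ satisfies (6) with $\alpha=1$ and $\zeta=1/q$. For lower bounds we use
$$\hat\xi_D=\mathbf 1_{S_D}+\max_c\,(1/q-a_{D,c}),$$
where $c$ ranges over the channels of $B_D$ that are not stray, and an empty maximum is $0$. This function satisfies (6) with $\alpha=2$ and $\zeta=2/q$. It also satisfies the additional hypothesis of Lemma 10, because $a_{D,c}$ does not depend on $f_c$.

The exceptional probability in Lemma 10 permits a union bound over all the at most $q^{w^2}$ subspaces $W$. So we may use its conclusions with $W=W_p$, and we take $W=W_p$ from now on.

If (R1)–(R3) hold, then $S_D$ is obtained from $H_D$ by removing the spaces $W_p\cap\langle f_{B\setminus c}\rangle$, each of codimension $2$ in $W_p$. Hence
$$S_D\subseteq H_D,\qquad\nu(S_D)\ge1/q-w/q^2. \tag{9}$$
Let $S_D^*=S_D$ if $D$ is regular and $S_D^*=\emptyset$ otherwise. Define $\Gamma_D=\{f_p\in S_D^*\}$. Then (2) follows from (5) and (9).

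Next we compare $\hat\xi_D$ with $\mathbf 1_{S_D^*}$. Let $D$ be regular and let $c\in B$ not be stray. Then $W_c\subseteq W_p+\langle f_B\rangle$, since ranks cannot increase under specialization. Replace $f_c$ by a uniform $v\in W_c$, keeping all the other data fixed. The upper bounds on dimensions in (R1) and (R2) persist. The lower bounds in (R1)–(R3) are witnessed by at most $2w$ minors, each affine in $v$ and nonzero at $v=f_c$. So (9) persists with probability at least $1-2w/q$, and $\int a_{D,c}\,d\nu\ge1/q-3w/q^2$. Together with (5), this gives
$$\mathbb E\int(\hat\xi_D-\mathbf 1_{S_D^*})\,d\nu\le\frac{3w^2+4wh}{q^2}. \tag{10}$$

In the rest of the section, $w$, $\mathcal E$ and $\mu$ are as in Lemma 3. For a set $A$ of channels, let $n_A$ be the number of $D\in\mathcal E$ with $A\subseteq B_D$. Note that
$$\sum_An_A\le2^w|\mathcal E|,\qquad2^w=q^{o(1)}. \tag{11}$$

**Lemma 11.** *For large $q$ and any set $\mathcal T$ of ordered pairs of distinct members of $\mathcal E$,*
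$$\mathbb E\sum_{(D,D')\in\mathcal T}\nu(S_D^*\cap S_{D'}^*)\le\frac{2|\mathcal T|}{q^2}+\mu q^{-1/6}+q^{-7/4}\sum_{D\in\mathcal E}\deg D .$$

*Proof.* Divide $\mathcal T$ into classes $\mathcal T_A$ according to $A=B_D\cap B_{D'}$. The class $\mathcal T_A$ fits the core $(A,A)$. By Lemma 10 for the functions $\mathbf 1_{S_D}$, its expected contribution is at most $2|\mathcal T_A|/q^2+q^{-1+o(1)}$. By (11), at most $\mu q^{4/5+o(1)}$ sets $A$ have $n_A\ge q^{1/5}$. Their classes account for the first two terms.

Each $D$ occurs in at most $2^{w+1}q^{1/5}\le q^{1/4}$ of the remaining pairs. The linear forms $D$ and $D'$ are not proportional over $\mathbb K$. So some $2\times2$ minor of their coefficients is a nonzero polynomial of degree at most $\deg D+\deg D'-2$. If both are regular and this minor does not vanish, then $H_D\ne H_{D'}$, and the intersection has measure at most $q^{-2}$. In any case it has measure at most $1/q$. By Lemma 7, the pair contributes at most $(\deg D+\deg D')/q^2$. This gives the third term. ∎

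*Proof of Lemma 3.* Put $n(y)=\sum_{D\in\mathcal E}\mathbf 1_{S_D^*}(y)$. The function $n$ is determined by the past of $p$, and $N=n(f_p)$. Hence
$$\mathbb E[z^N\mid\text{past of }p]=\int z^{n}\,d\nu .$$

(a) We have $|z^n-1+(1-z)n|\le n(n-1)$ and $\int n\,d\nu\le\mu$. Therefore
$$\Delta\le\mathbb E\Big(\mu-\int n\,d\nu\Big)+\mathbb E\int n(n-1)\,d\nu+\mu^2 .$$
The first term is at most $3wh|\mathcal E|/q^2$, by (5) and (9). Bound the second by Lemma 11, and use $q^{1/4}\deg D\le q^{1/2}+h\deg D$. This gives (a).

(b) Fix $r\ge1$. We claim that
$$\int n(n-1)\cdots(n-r+1)\,d\nu-\mu^r\to0\quad\text{in probability}. \tag{12}$$
The integral is the sum of $\nu(S_{D_1}^*\cap\dots\cap S_{D_r}^*)$ over the $r$-tuples of distinct members of $\mathcal E$. The case $r=1$ was treated in (a), so let $r\ge2$.

First apply Lemma 10 to the functions $\mathbf 1_{S_D}$, with tuples of length one, the empty core, a point mass in place of $\nu$, and $\zeta=1$. A union bound over $W$ and the point shows that, with probability tending to $1$,
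$$n(y)\le\sum_{D\in\mathcal E}\hat\xi_D(y)\le\mu+\sum_{D\in\mathcal E}\mathbf 1_{S_D}(y)\le q^{o(1)}\quad\text{for all }y. \tag{13}$$

Put $\sigma=1/(4r^2)$. Call distinct $D,D'$ *close* if $n_{B_D\cap B_{D'}}\le q^{1-\sigma}$. Each member is close to at most $2^wq^{1-\sigma}$ others. By Lemma 11 and $h=O(\sqrt q)$, the sum of $\nu(S_D^*\cap S_{D'}^*)$ over close pairs has mean at most $q^{-\sigma+o(1)}$. By (13) and Markov's inequality, the tuples containing a close pair contribute $o(1)$ to (12), in probability.

Let $\mathcal T$ be the set of $r$-tuples of distinct members with no close pair. Then $|\mathcal T|=(\mu^r+o(1))q^r$. Each of these tuples fits the core given by
$$A_i=\bigcup_{i'\ne i}(B_{D_i}\cap B_{D_{i'}}).$$
By (11), each intersection here has at most $q^{\sigma+o(1)}$ possible values. So at most $q^{1/4+o(1)}$ cores arise. Apply Lemma 10 to the tuples assigned to each core, with weight $1$. The additive errors total $q^{-3/4+o(1)}$. Thus, with probability tending to $1$,
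$$\sum_{\mathcal T}\int\prod_i\mathbf 1_{S_{D_i}^*}\,d\nu\le\mu^r+o(1),\qquad\sum_{\mathcal T}\int\prod_i\hat\xi_{D_i}\,d\nu\ge\mu^r-o(1).$$
By (13), the two sums differ by at most
$$q^{o(1)}\sum_{D\in\mathcal E}\int(\hat\xi_D-\mathbf 1_{S_D^*})\,d\nu .$$
By (10), this has mean at most $q^{-1/2+o(1)}$. So (12) holds.

Finally, Taylor's formula gives
$$\Big|z^n-\sum_{i<r}\binom ni(z-1)^i\Big|\le\binom nr .$$
Integrate, use (12), and then let $r\to\infty$. It follows that $\int z^n\,d\nu-e^{-(1-z)\mu}\to0$ in probability. This difference is bounded, so $\Delta\to0$. ∎

## V. Lower Bounds on the Failure Probability

Two constructions show that the failure probability can exceed the Poisson value when either growth condition is dropped.

**Theorem 12.**

1. *Fix $w$ and $\theta>0$. Let $L\to\infty$ with $L=o(q)$, and let $lL^2/q^2\to\theta$. There are networks with these parameters for which $\kappa=0$ and $\liminf P_e\ge1-e^{-\theta}$.*
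2. *For $q=2^a$ there is a network with $w=a+2$, $L=6$, $l=2q-1$ and $\kappa=2q+5(a+1)$ for which $P_e=1$.*

*Proof.* For 1, join $s$ to each sink by $w-1$ direct channels and two paths of length $L$, sharing nothing with the other sinks. Then $C_t=w+1$, so $\kappa=0$. Each long path has a zero coefficient at some internal node with probability $(1+o(1))L/q$, independently of the other paths. A sink fails if this happens on both of its long paths, and the bound follows.

For 2, let $m=a+1$, so that $w=m+1$. Use the single channels

- $s\to v_i$ and $x_i\to y_i$, for $0\le i\le m$;
- $v_0\to x_i$, $v_i\to x_i$ and $y_i\to x_0$, for $1\le i\le m$.

For each nonempty $S\subseteq\{1,\dots,m\}$ add a sink $t_S$. It receives two parallel channels from each of the nodes $y_0$, $v_i$ with $i\in S$, and $y_i$ with $i\in\{1,\dots,m\}\setminus S$.

Let $g_i$ be the kernel entering $v_i$. For $i\ge1$, the kernel entering $y_i$ is $\alpha_ig_0+\beta_ig_i$. The kernel entering $y_0$ is $\sum_{i\ge1}\gamma_i(\alpha_ig_0+\beta_ig_i)$. Each of $\alpha_i,\beta_i,\gamma_i$ is a product of two local coefficients, and these $6m$ coefficients are distinct. The greatest common divisor of the $w\times w$ minors at $t_S$ is
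$$\det(g_0,\dots,g_m)\cdot\prod_{i\notin S}\beta_i\cdot\sum_{i\in S}\alpha_i\gamma_i .$$
The last factor is irreducible when $|S|\ge2$, being linear in one of its variables with coprime coefficients. By Lemma 2,
$$\kappa=1+6m+(2^m-1-m)=2q+5m .$$
Whatever the coefficients are, the $a+1$ elements $\alpha_i\gamma_i$ of $\mathcal F$ are linearly dependent over the binary field. So one of the sums vanishes, and the corresponding sink fails. ∎

**Remark 13.** Part 1 shows that at fixed rate the error term $lL^2/q^2$ of Theorem 1 has the right order. In part 2 we have $w^3lL^2=o(q^2)$, yet the Poisson formula would give $1-e^{-2}$. So for a statement valid over all fields, the range of rates in Theorem 1 is best possible up to a factor of order $\log\log q$. We do not know whether this factor can be removed, or whether the law holds at all rates over prime fields.
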